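# Breakdown and minimax rates for derivatives of location from discretely sampled functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** M-type smoothing splines estimate a location function from discretely sampled curves in an outlier-resistant way, and they also supply estimates of its derivatives. We ask whether derivative estimates can resist outlying curves, and how many measurements per curve this takes. For the $s$th derivative the answer is $s+1$. With fewer measurements, every translation equivariant functional has breakdown point zero at every fully supported Gaussian process. With $s+1$, breakdown point one half is attainable. For sparse designs we then determine the minimax risk up to constants, jointly in the sample size, the number of measurements, the contamination level and the noise level. The optimal estimator applies the Huber score to interpolation residuals within each curve.

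## 1 Introduction

Much of the information in a sample of curves lies in their derivatives. Velocities and accelerations of growth are the standard example. In longitudinal studies these must be recovered from a few measurements per subject, and some subjects may not follow the model.

For clean data the problem is well studied. With $n$ curves measured at $m$ random times each, Cai and Yuan (2011) showed that a mean function of smoothness $r$ has minimax squared risk $n^{-1}+(nm)^{-2r/(2r+1)}$. Liu and Müller (2009) estimated derivatives from sparse designs, and Berger and Holzmann (2025) obtained near-optimal rates for derivatives of the mean under a common design. In this theory a bounded $m$ has no effect on the exponents.

Kalogridis and Van Aelst (2023) proved that the rate of Cai and Yuan is also attained by M-type smoothing splines, which minimize

$$
\frac1{nm}\sum_{i=1}^n\sum_{l=1}^m\rho\{Y_{il}-f(T_{il})\}+\lambda\|f^{(r)}\|_2^2 \tag{1}
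$$

for a convex loss $\rho$. They also treated derivatives: for bounded $m$, their bound for the $s$th derivative is of order $n^{-(r-s)/(2r+1)}$ in $\mathcal L^2$. Related robust estimators were studied by Shao and Yao (2023), Kalogridis (2025) and Kalogridis, Nagy and Cavazzutti (2026). These convergence results concern the location function of the distribution that generated the data. They do not say how far outlying curves can move its derivatives.

There is reason for concern. If a fraction $\varepsilon$ of the curves oscillates rapidly, a pointwise M-functional can acquire a ripple of height proportional to $\varepsilon$ and of arbitrarily large slope. Such curves are easy to discard when they are fully observed, but at a few scattered times they look ordinary. This leads to our question: how many measurements per curve does any method need to protect the $s$th derivative, and how accurate can it then be?

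We give three answers. First, the breakdown point jumps from zero to one half at $m=s+1$. Second, the minimax bias is of order $\varepsilon^{(r-s)/(r-m+1)}$ for $m\le s+1$ and of order $\varepsilon$ thereafter. The population version of (1) has worst-case bias of order at least $\varepsilon^{(r-s)/r}$, whatever $m$, $\rho$ and $\lambda$ are. Third, we find the finite-sample minimax risk, including its logarithmic factors, for all $m\le r+1$. For noiseless data we also treat all larger $m$.

Several of our tools have precedents. Lower bounds through overlapping contamination neighbourhoods go back to Huber (1964); see also Chen, Gao and Ren (2018). Qiao and Valiant (2018) and Hu and Reingold (2021) study batches and incomplete vectors in which the observed record may be corrupted arbitrarily. Our outliers must instead be subjects that exist before the sampling times are drawn. We construct them by matching characteristic functions on a cone, a variant of the matching on an interval used, for example, by Kotekal and Gao (2024). Subtracting a local interpolant to reduce variance is classical in Monte Carlo integration (Bakhvalov, 1959), and Wang (2003) used within-subject correlation to improve kernel smoothers.

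## 2 The model and a family of residual-based estimators

Fix integers $0\le s<r$ and write $\|f\|_{C^j}=\max_{i\le j}\|f^{(i)}\|_\infty$ for functions on $[0,1]$. A *subject* is a Markov kernel $S(t,dy)$, giving the law of a measurement taken at time $t$. Let $n\ge2$, $\varepsilon\in[0,1/2)$ and $\sigma\in[0,1]$. We use the following assumptions.

- **(A1)** Given the subjects $S_1,\dots,S_n$, the pairs $(T_{il},Y_{il})$, $l=1,\dots,m$, are independent with laws $dt\,S_i(t,dy)$. The $m$ pairs of a subject form its *record*.
- **(A2)** The subjects are independent with law $(1-\varepsilon)P+\varepsilon Q$, where $Q$ is arbitrary.
- **(A3)** $P$ is concentrated on *regular* subjects, for which
$$Y_{il}=X_i(T_{il})+\zeta_{il},\qquad \|X_i\|_{C^r}\le1,\qquad |\zeta_{il}|\le\sigma,\qquad \mathbb E(\zeta_{il}\mid S_i,T_{il})=0.$$

Assumption (A1) is the independent design. Under (A2), outliers may have arbitrary trajectories and arbitrary measurement errors. The target is the $s$th derivative of $\mu=\mathbb E_PX$, and the minimax risk is

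$$\mathcal R=\inf_{\widehat g}\ \sup_{P,Q}\ \big(\mathbb E\|\widehat g-\mu^{(s)}\|_2^2\big)^{1/2}.$$

An unbounded process that is symmetric about $\mu$ can be accommodated without moment conditions. One counts the curves with large $\|X-\mu\|_{C^r}$ among the outliers and rescales. Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ and $\lesssim$ depend only on $r$.

The estimator has an order $k$, with $0\le k\le\min(m-1,r)$, and a resolution $J$. We describe it at a point $t\le1/2$; for $t>1/2$, reverse time. Put

$$h_j=2^{-j},\qquad q_*=\lfloor\log_2(1/\sigma)\rfloor,\qquad q_j=\min(kj,q_*),\qquad A_j=2^{-q_j},$$

with $q_*=\infty$ if $\sigma=0$. Then $\max(h_j^k,\sigma)\le A_j\le2\max(h_j^k,\sigma)$. Define disjoint windows

$$B_{a,i}=t+2^{-i-2}\Big[1+\frac{2a-2}{2k},\,1+\frac{2a-1}{2k}\Big],\qquad a=1,\dots,k,\quad i\ge0.$$

Let $\mathcal T_j$ be the union of the boxes $B_{1,i_1}\times\dots\times B_{k,i_k}$ with $0\le i_a\le j$ and $\sum_ai_a=q_j$. Write $N_j(q)$ for the number of vectors in $\{0,\dots,j\}^k$ with sum $q$, and set

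$$N_j=N_j(q_j),\qquad v_j=\frac{A_j}{h_jN_j}.$$

The volume of $\mathcal T_j$ satisfies $|\mathcal T_j|\asymp A_jN_j$.

Take distinct measurements $(\tau_0,y_0),\dots,(\tau_k,y_k)$ from one record. Their *residual* is $\Delta=y_0-p(\tau_0)$, where $p$ is the polynomial of degree less than $k$ through the last $k$ of them. When $k=0$, we take $p=0$ and $|\mathcal T_j|=N_j=1$, and omit the indicator below. Let $\psi_b(x)=\max\{-b,\min(x,b)\}$ be the Huber score and let $M_k=2+k(4k+1)^{k-1}$. For a bounded function $w$, define

$$Z_j(w)=\frac1{|\mathcal T_j|}\operatorname{ave}\Big[w(\tau_0)\,\mathbf 1\{(\tau_1,\dots,\tau_k)\in\mathcal T_j\}\,\psi_{M_kA_j}(\Delta)\Big],$$

where the average is over the ordered $(k+1)$-tuples of distinct measurements in the record.

**Proposition 1.**

(a) *If $w$ is supported in $[t,t+h_j/8]$ and is orthogonal to the polynomials of degree less than $k$, then $\mathbb E\{Z_j(w)\mid S\}=\int wX$ for every regular subject.*

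(b) *For every subject and every bounded $w$,*
$$|\mathbb E\{Z_j(w)\mid S\}|\le CA_j\|w\|_1,\qquad \mathbb E\{Z_j(w)^2\mid S\}\le CA_j\|w\|_2^2/N_j.$$

Let $K$ be the polynomial of degree less than $r$ on $[0,1/8]$, extended by zero, such that $\int Kp=p^{(s)}(0)$ for all polynomials $p$ of degree less than $r$. Put $K_j(x)=h_j^{-s-1}K\{(x-t)/h_j\}$. Taylor's theorem gives

$$\Big|\int K_J\mu-\mu^{(s)}(t)\Big|\le Ch_J^{r-s}. \tag{2}$$

The estimator $\widehat g(t)$ is the average over the $n$ subjects of

$$
W=\begin{cases}Z_J(K_J), & s\ge k,\\[2pt] \dfrac1m\displaystyle\sum_{l=1}^mK_0(T_l)\psi_2(Y_l)+\sum_{j=0}^{J-1}Z_j(K_{j+1}-K_j), & s<k.\end{cases} \tag{3}
$$

Proposition 1(a) applies to every $Z_j$ in (3). Hence $\mathbb E(W\mid S)=\int K_JX$ for regular subjects.

## 3 Robustness and asymptotic properties

### 3.1 Breakdown point and minimax bias

We begin at the population level, where no bound on the curves is needed. A *location functional* $\vartheta$ maps Borel laws on $C^s([0,1])$ to $\mathcal L^2([0,1])$, in such a way that adding $f\in C^s$ to the random curve adds $f$ to $\vartheta$. It is an *$m$-point functional* if it depends only on the law of a noiseless record of length $m$. The breakdown point of its $s$th derivative is

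$$\varepsilon_s^*(\vartheta,P)=\inf\Big\{\varepsilon:\ \sup_Q\big\|\vartheta\{(1-\varepsilon)P+\varepsilon Q\}^{(s)}\big\|_2=\infty\Big\},$$

where the norm is infinite if the weak derivative is not in $\mathcal L^2$.

**Theorem 1.**

(a) *If $m\le s$, then $\varepsilon_s^*(\vartheta,P)=0$ for every $m$-point functional $\vartheta$ and every Gaussian law $P$ with full support in $C^s([0,1])$.*

(b) *If $m\ge s+1$, there is an $m$-point functional with $\varepsilon^*_s(\vartheta,P)=1/2$ at every $P$. It returns the centre of every centrally symmetric law.*

Two measurements per curve determine the mean and covariance, and hence the whole law of a Gaussian process. Yet by part (a), arbitrarily little contamination can make the second derivative of any equivariant estimate arbitrarily large. A third measurement removes the difficulty.

Independent measurement errors from a known law do not change the class of $m$-point functionals, provided that their characteristic function has no zeros. The noisy and noiseless record laws then determine each other.

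A smoothness bound prevents outright breakdown, but the threshold reappears in the bias.

**Proposition 2.** *Let $\varepsilon>0$ and suppose that $\|X\|_{C^r}\le1$ under $P$. Suppose that all subjects, including outliers, are continuous curves observed either exactly or with independent errors from a known law as above. Among all functionals of the record law, the smallest worst-case $\mathcal L^2$ error for $\mu^{(s)}$ is of order*

$$\varepsilon^{(r-s)/(r-k)},\qquad k=\min(m-1,s).$$

The expectation of (1) depends only on the law of a single pair $(T,Y)$, so the case $m=1$ applies to it however densely the curves are sampled. Thus the derivatives of pointwise M-functionals have breakdown point zero at the laws in Theorem 1(a). Likewise, for every $\rho$ and $\lambda$, the minimizer of the expected criterion has worst-case bias at least $c\varepsilon^{(r-s)/r}$. In the setting of Proposition 2 this is suboptimal whenever $s\ge1$ and $m\ge2$.

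### 3.2 Sparse designs

We return to (A1)–(A3). Let $m\le r+1$ and $k=m-1$, and put

$$L=\min\big\{\log(e/\sigma),\ \log\big(e+\sigma n^{k/(2r+1-k)}\big)\big\},\qquad \ell_n=\begin{cases}\log n,&k=2s+1,\\1,&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Assume (A1)–(A3) with $1\le m\le r+1$. Uniformly in $n$, $\varepsilon$ and $\sigma$,*

$$
\mathcal R\asymp\ \varepsilon+\varepsilon^{\frac{r-s}{r-k}}+(\sigma\varepsilon)^{\frac{r-s}{r}}
+\Big(\frac{\ell_n}{n}\Big)^{1/2}+n^{-\frac{r-s}{2r+1-k}}+\Big(\frac{\sigma}{nL^{k-1}}\Big)^{\frac{r-s}{2r+1}}.
$$

*The rate is attained by (3) with $J=\lfloor\log_2(1/\bar h)\rfloor$, where*

$$\bar h=\max\big\{\eta,\ \varepsilon^{\frac1{r-k}},\ (\sigma\varepsilon)^{\frac1r}\big\},\qquad \eta=\max\Big\{n^{-\frac1{2r+1-k}},\ \Big(\frac{\sigma}{nL^{k-1}}\Big)^{\frac1{2r+1}}\Big\}.$$

*Terms with $r-k$ in a denominator are omitted when $k=r$.*

The first three terms are due to contamination and the last three to sampling. When $\sigma\asymp1$, the risk reduces to $(\varepsilon+n^{-r/(2r+1)})^{(r-s)/r}$. Its sampling part is the rate of Kalogridis and Van Aelst (2023), and $m$ affects only the constants. The term in $\sigma\varepsilon$ is absent from Proposition 2, where outliers cannot choose their measurement errors.

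For precise measurements, the exponents change with $m$. The following table gives the risk for $r=4$ and $\sigma=0$.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| $\mu'$ | $\varepsilon^{3/4}+n^{-1/3}$ | $\varepsilon+n^{-3/8}$ | $\varepsilon+n^{-3/7}$ | $\varepsilon+(n^{-1}\log n)^{1/2}$ | $\varepsilon+n^{-1/2}$ |
| $\mu''$ | $\varepsilon^{1/2}+n^{-2/9}$ | $\varepsilon^{2/3}+n^{-1/4}$ | $\varepsilon+n^{-2/7}$ | $\varepsilon+n^{-1/3}$ | $\varepsilon+n^{-2/5}$ |

For $\sigma=0$ and within the range of the theorem, there are two thresholds. The bias is linear in $\varepsilon$ exactly when $m\ge s+1$, and the sampling error is parametric exactly when $m\ge2s+3$.

The noise enters the last term through $\sigma$ rather than $\sigma^2$. The reason is that, up to logarithms, only a fraction $\sigma$ of the measurements can be predicted to within $\sigma$ from the rest of their record.

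It is essential that outliers do not choose when they are measured.

**Proposition 3.** *Let $m=k+1\le r+1$, $\sigma=0$ and $\varepsilon>0$. If outlying records may have an arbitrary law, including that of their sampling times, then for every $n$ the minimax risk is at least $c\{\varepsilon/\log^k(e/\varepsilon)\}^{(r-s)/r}$.*

### 3.3 Denser designs

For noiseless data, the exponents stop changing at $m=r+1$, and further measurements enter through a power of $m$.

**Theorem 3.** *Assume (A1)–(A3) with $\sigma=0$, and let $r\ne2s+1$. Uniformly in $n$, $\varepsilon$ and $m\ge r+1$,*

$$\mathcal R\asymp\varepsilon+n^{-1/2}+\big(m\,n^{1/(r+1)}\big)^{-(r-s)}.$$

*If $r=2s+1$, the lower bound still holds, and the upper bound holds with the last term multiplied by $\log n$.*

For $r\ne2s+1$, the sampling error is therefore parametric exactly when $m\gtrsim n^{1/(2r-2s)-1/(r+1)}$. A bounded $m$ suffices if $r>2s+1$.

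## 4 Concluding remarks

A bounded score applied to single measurements protects the level of a location function but not its derivatives. To protect the $s$th derivative, one needs the joint behaviour of $s+1$ measurements on the same curve. These must sometimes fall close together, which an independent design ensures.

Some questions remain. The estimator (3) is tuned with knowledge of the model parameters, and we have studied neither adaptation nor numerical performance. Theorem 3 does not cover noisy data and leaves a logarithmic gap when $r=2s+1$. It would also be useful to know whether a penalized criterion like (1), with the loss applied to interpolation residuals, attains the same rates.

## 5 Appendix: Proofs of the theoretical results

We write $f[\tau_0,\dots,\tau_a]$ for a divided difference. For $f\in C^a$ it equals $f^{(a)}(x)/a!$ at some $x$ between the nodes.

**Proof of Proposition 1.** Points in distinct windows, at distances $x<x'$ from $t$, satisfy $x'-x\ge x/(4k)$, and hence $x'\le(4k+1)(x'-x)$.

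Suppose that $\tau_0\in[t,t+h_j/8]$ and $(\tau_1,\dots,\tau_k)\in\mathcal T_j$. Then $|\tau_0-\tau_a|\le\tau_a-t\le2^{-i_a}$, so the Lagrange weights at $\tau_0$ are at most $(4k+1)^{k-1}$ in absolute value. For a regular subject, the noiseless part of $\Delta$ is $X[\tau_0,\dots,\tau_k]\prod_{a\ge1}(\tau_0-\tau_a)$, which is at most $A_j$ in absolute value. Since $\sigma\le A_j$, we obtain $|\Delta|\le M_kA_j$, and no clipping occurs.

The noise has conditional mean zero, and for fixed $\tau_1,\dots,\tau_k$ the interpolant of $X$ is orthogonal to $w$. Integrating over $\tau_0$ first proves (a). Part (b) follows from $|\psi_{M_kA_j}|\le M_kA_j$, the uniform law of the times, and Jensen's inequality for the average over tuples. ∎

The next two lemmas produce indistinguishable contaminations. We write $\|\nu\|$ for the total mass of $|\nu|$.

**Lemma 1.** *Let $P_+$ and $P_-$ be laws of subjects. Suppose that a signed measure $\nu$ on subjects, with $\|\nu\|\le2\varepsilon$, induces the same signed measure on records as $P_+-P_-$. Then there are $Q_\pm$ such that the two mixtures $(1-\varepsilon)P_\pm+\varepsilon Q_\pm$ have the same record law.*

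*Proof.* The total mass of $\nu$ is zero, so its positive and negative parts have equal mass, at most $\varepsilon$. Take $\varepsilon Q_\pm=(1-\varepsilon)\nu^\mp+\alpha P_+$, with $\alpha\ge0$ chosen to normalize. ∎

**Lemma 2.** *There is $c_m>0$ with the following property. Let $e_0,\dots,e_{m-1}$ satisfy $\|e_a-t^a\|_{C^{m-1}}\le c_m$. Let $g\in\mathbb R^m$ have a Schwartz density $\pi$, and let $G$ be a continuous process independent of $g$. For $\delta>0$ and $\|\phi\|_{C^{m-1}}\le1$, let $P_\pm$ be the laws of the noiseless curves*

$$\pm\delta\phi+\sum_ag_ae_a+G.$$

*Then $P_+-P_-$ induces the same measure on records of length $m$ as a signed measure $\nu$ on curves with $\|\nu\|\le C(m,\pi)\,\delta$.*

*Proof.* Fix distinct times $t_1,\dots,t_m$ and consider $\xi(f)=\sum_l\xi_lf(t_l)$ with real $\xi_l$. Put $w^0=(\xi(t^a))_{a<m}$ and $w=(\xi(e_a))_{a<m}$.

By Newton's formula, the polynomial interpolating $f$ at these times has coefficients bounded by a multiple of $\|f\|_{C^{m-1}}$, uniformly in the times. Since $\xi$ takes the same value at $f$ and at its interpolant,

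$$|\xi(f)|\le C_1\|f\|_{C^{m-1}}|w^0|,$$

with $C_1$ depending only on $m$. Applying this to $e_a-t^a$ gives $|w-w^0|\le|w^0|/2$ if $c_m$ is small. Hence

$$|w|\ge|w^0|/2,\qquad |\xi(\phi)|\le2C_1|w|. \tag{4}$$

Let $\chi$ be smooth, even, compactly supported and equal to one on $[-2C_1,2C_1]$. Define

$$\widehat\kappa(u,w)=\chi\big\{u(1+|w|^2)^{-1/2}\big\}\,\widehat\pi(w),\qquad (u,w)\in\mathbb R\times\mathbb R^m,$$

where $\widehat\pi$ is the characteristic function of $g$. The first factor has bounded derivatives of every order, and on its support $|u|$ is bounded by a multiple of $1+|w|$. So $\widehat\kappa$ is a Hermitian Schwartz function, and it is the Fourier transform of a real Schwartz function $\kappa(x,g)$.

Let $\nu$ be the image of

$$\{\kappa(x-\delta,g)-\kappa(x+\delta,g)\}\,dx\,dg\otimes\operatorname{Law}(G)$$

under $(x,g,G)\mapsto x\phi+\sum_ag_ae_a+G$. Then $\|\nu\|\le2\delta\|\partial_x\kappa\|_1$. With $u=\xi(\phi)$,

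$$\int e^{i\xi(f)}\,\nu(df)=(e^{i\delta u}-e^{-i\delta u})\,\widehat\kappa(u,w)\,\mathbb Ee^{i\xi(G)}.$$

By (4), $\widehat\kappa(u,w)=\widehat\pi(w)$, so the right side is also the transform of $P_+-P_-$ at $\xi$. The two signed measures therefore have the same marginal at every set of $m$ times. ∎

**Proof of Theorem 1.** (a) We use two facts about Gaussian laws on separable Banach spaces (Bogachev, 1998, Sections 3.5–3.6). The support is the mean plus the closure of the Cameron–Martin space. The centred process is a series with independent standard normal coefficients in any orthonormal basis of that space.

By the first fact, we may choose the $e_a$ of Lemma 2 in the Cameron–Martin space. They are linearly independent by (4). By the second, $X=\sum_ag_ae_a+G$, where $g$ is a nondegenerate Gaussian vector independent of $G$.

Fix $\varepsilon>0$. Apply Lemmas 1 and 2 with $\delta=2\varepsilon/C(m,\pi)$ and $\phi(t)=h^{m-1}\sin(t/h)$, where $h\le1$. We obtain two mixtures, both laws on $C^s$, at which $\vartheta$ takes the same value. Translating them by $\mp\delta\phi$ gives two $\varepsilon$-contaminations of $P$ whose values of $\vartheta$ differ by $2\delta\phi$. Here $\delta$ does not depend on $h$, while $\|\phi^{(s)}\|_2\asymp h^{m-1-s}\to\infty$ as $h\to0$.

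(b) Let med denote the midpoint of the interval of medians. Define $\vartheta$ by

$$\vartheta^{(s)}(t)=\operatorname{med}X^{(s)}(t),\qquad \vartheta^{(j)}(0)=\operatorname{med}X^{(j)}(0)\quad(j<s).$$

The endpoints of the median interval are bounded and semicontinuous in $t$, so $\vartheta$ is well defined. It is equivariant, and it returns the centre of a symmetric law.

The record law determines the law of $(X(t_0),\dots,X(t_s))$ for almost all tuples, and hence by continuity for all. Since $j!\,X[t_0,\dots,t_j]\to X^{(j)}(t)$ as the nodes tend to $t$, the functional is an $m$-point functional.

If $\varepsilon<1/2$, choose $B$ with $(1-\varepsilon)P(\|X\|_{C^s}\le B)>1/2$. All the medians then lie in $[-B,B]$, whatever $Q$ is. If $\varepsilon=1/2$, take for $Q$ the translate of $P$ by $f$ or by $-f$. The two mixtures differ by a translation by $f$, and $f$ is arbitrary. ∎

**Proof of Proposition 2.** It suffices to treat noiseless records. For the upper bound, use the functional $\mathbb E\widehat g$ with $\sigma=0$, order $k=\min(m-1,s)$ and $h_J\asymp\varepsilon^{1/(r-k)}$. By (2) and Proposition 1, its error is at most

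$$C(h_J^{r-s}+\varepsilon h_J^{k-s})\asymp\varepsilon^{(r-s)/(r-k)}.$$

For the lower bound, first take $X(t)=\xi t^s/s!$, where $\xi\in\{-1,1\}$ has mean $\pm\varepsilon$ under $P_\pm$. Lemma 1 with $\nu=P_+-P_-$ gives the bound $c\varepsilon$ for every $m$.

Now let $m\le s$, so that $k=m-1$. In Lemma 2 take $e_a=t^a$ and $G=0$. Let $\pi$ be smooth, even and supported so close to zero that $\|\sum_ag_at^a\|_{C^r}\le1/2$. Choose

$$\phi(t)=h^k\sin(t/h),\qquad h=\varepsilon^{1/(r-k)},\qquad\delta=c\varepsilon.$$

For small $c$, the curves under $P_\pm$ have $C^r$ norm at most one, and Lemma 1 applies. The two targets are at distance $2\delta\|\phi^{(s)}\|_2\asymp h^{r-s}$. ∎

Theorem 2 requires two further lemmas.

**Lemma 3.** *For $0\le q\le kj$,*

$$N_j(q)\asymp\{1+\min(q,kj-q)\}^{k-1}. \tag{5}$$

*Moreover, $J_0=\lfloor\log_2(1/\eta)\rfloor$ satisfies $v_{J_0}\asymp n\eta^{2r}$.*

*Proof.* For $k=0$ we have $N_j=A_j=1$ and $\eta\asymp n^{-1/(2r+1)}$, so both claims hold. Let $k\ge1$.

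By symmetry, assume $q\le kj/2$. Clearly $1\le N_j(q)\le(q+1)^{k-1}$. Any integers $i_1,\dots,i_{k-1}$ in $[q/k,\,q/k+q/k^2]$ can be completed to an admissible vector. This proves (5), and consequently

$$N_j\asymp\min\{\log(e/\sigma),\ \log(e+\sigma/h_j^k)\}^{k-1}.$$

Put $h_*=n^{-1/(2r+1-k)}$ and $x=\sigma/h_*^k$, so that $\eta=h_*\max\{1,(x/L^{k-1})^{1/(2r+1)}\}$.

If $x\le1$, then $\eta=h_*$, $A_{J_0}\asymp\eta^k$ and $N_{J_0}\asymp1$. Thus $v_{J_0}\asymp\eta^{k-1}=n\eta^{2r}$.

If $x>1$, then $L\le\log(e+x)$ gives $\eta^{2r+1}\asymp\sigma/(nL^{k-1})$. Also $x^{1/2}\le\sigma/\eta^k\le x$, so $A_{J_0}\asymp\sigma$ and $N_{J_0}\asymp L^{k-1}$. Thus $v_{J_0}\asymp\sigma/(\eta L^{k-1})\asymp n\eta^{2r}$. ∎

**Lemma 4.** *Let $b\in C^r(\mathbb R)$ be supported in $[-D,D]$, where $D\ge1$, and let $f(x)=b\{(x-z)/h\}$. Let $\tau_0,\dots,\tau_a$, $a\le r$, be distinct points at distances $d_0\le\dots\le d_a$ from $z$, and let $u\ge(h+d_a)/32$. Expanded in powers of $(x-z)/u$, the polynomial interpolating $f$ at these points has coefficients bounded by*

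$$C(b,D,r)\,\mathbf 1(d_0\le Dh)\prod_{i=1}^a\frac{u}{h+d_i}.$$

*Proof.* If $d_0>Dh$, the interpolant is zero. Otherwise fix $e\le a$, and let $q$ be the largest index up to $e$ with $d_q\le2Dh$. Put $\omega(x)=\prod_{q<i\le e}(x-\tau_i)$. Since $f$ vanishes near the zeros of $\omega$,

$$f[\tau_0,\dots,\tau_e]=(f/\omega)[\tau_0,\dots,\tau_q].$$

On the support of $f$ we have $|x-\tau_i|\ge d_i/2\ge h$ for $q<i\le e$. Leibniz's rule bounds the $q$th derivative of $f/\omega$ by $Ch^{-q}\prod_{q<i\le e}d_i^{-1}$. Therefore

$$|f[\tau_0,\dots,\tau_e]|\le C\prod_{i=1}^e(h+d_i)^{-1}.$$

In Newton's formula, this divided difference multiplies $\prod_{i<e}(x-\tau_i)$, whose coefficients in powers of $(x-z)/u$ are at most $Cu^e$. Sum over $e$ and use $u/(h+d_i)\ge1/32$. ∎

**Proof of Theorem 2.** *Upper bound.* By (2) and the unbiasedness of $W$ for regular subjects, the root mean squared error at $t$ is at most

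$$Ch_J^{r-s}+2\varepsilon\sup_S|\mathbb E(W\mid S)|+n^{-1/2}\sup_S\{\mathbb E(W^2\mid S)\}^{1/2}. \tag{6}$$

Write $Z_j$ for the term of level $j$ in (3). Its weight function is bounded by $Ch_j^{-s-1}$ and supported on an interval of length $h_j/8$. Proposition 1(b) gives

$$|\mathbb E(Z_j\mid S)|\le CA_jh_j^{-s},\qquad \mathbb E(Z_j^2\mid S)\le Cu_j^2,\qquad u_j:=v_j^{1/2}h_j^{-s}.$$

The term involving $\psi_2$ is bounded by a constant.

Consider the second term of (6). The choice of $J$ gives $\varepsilon A_J\lesssim h_J^r$, which settles the case $s\ge k$. If $1\le s<k$, then

$$\varepsilon\sum_{j<J}A_jh_j^{-s}\lesssim\varepsilon+\varepsilon\sigma h_J^{-s}\lesssim\varepsilon+h_J^{r-s}.$$

If $s=0<k$, then $\sum_{j<q_*}A_j\le C$, because $\sigma\log(1/\sigma)$ is bounded. For $j\ge q_*$, neither $\mathcal T_j$ nor $A_j$ depends on $j$. Any such levels therefore telescope to $Z_{q_*}(K_J-K_{q_*})$, whose conditional mean is bounded by Proposition 1(b). In all cases the second term of (6) is at most $C(\varepsilon+\bar h^{r-s})$.

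For the third term, note that $J\le J_0$ and that $u_{J_0}\asymp n^{1/2}\eta^{r-s}$ by Lemma 3. For levels $j\le J_0$ with $kj>q_*$, we have $A_j=A_{J_0}$, and (5) gives

$$u_j^2\le Cu_{J_0}^2\,2^{-(J_0-j)}(1+J_0-j)^{k-1}.$$

By Minkowski's inequality, these levels contribute at most $C\eta^{r-s}$ to (6).

For levels with $kj\le q_*$, we have $N_j=1$ and $u_j^2=h_j^{k-1-2s}$. There are three cases.

- If $k>2s+1$, the sum of these $u_j$ is bounded.
- If $k<2s+1$, the sum is at most $C\eta^{(k-1)/2-s}\le Cn^{1/2}\eta^{r-s}$.
- If $k=2s+1$, let $E_j$ be the event that all $m$ times lie in $[t,t+h_j]$. Then $\Pr(E_j)\le h_j^{k+1}$ and $|Z_j|\le Ch_j^{-s-1}\mathbf 1_{E_j}$. These bounds grow geometrically in $j$, so $(\sum_jZ_j)^2\le C\sum_jh_j^{-2s-2}\mathbf 1_{E_j}$. The expectation is at most $C(1+J_0)\le C\log n$.

Thus (6) is at most $C\{\varepsilon+(\ell_n/n)^{1/2}+\bar h^{r-s}\}$, uniformly in $t$. Squaring and integrating gives the upper bound.

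*Lower bound: contamination terms.* The proof of Proposition 2 gives the first two terms, since the second is at most $\varepsilon$ when $k\ge s$.

For the third, assume $\sigma\varepsilon>0$ and put $h=(\sigma\varepsilon)^{1/r}$. For $|a|\le1$, let $S_a$ be the subject that returns $\xi\sigma\sin(t/h)/2$ at time $t$, where $\xi$ is a fresh random sign with mean $a$. For $|a|\le\varepsilon$ this subject is regular, with $X(t)=a\sigma\sin(t/h)/2$.

The record law of $S_a$ is a polynomial in $a$ of degree at most $m$. Let $p_0,\dots,p_m$ be the Lagrange basis for fixed nodes $a_0,\dots,a_m\in[-1,1]$. Then $\delta_{S_a}-\delta_{S_{-a}}$ induces the same measure on records as

$$\nu=\sum_i\{p_i(a)-p_i(-a)\}\,\delta_{S_{a_i}},\qquad \|\nu\|\le C|a|.$$

Lemma 1 with $a=c\varepsilon$ gives $\mathcal R\gtrsim\sigma\varepsilon h^{-s}=h^{r-s}$.

*Lower bound: sampling terms.* Take $Q=P$. We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7). Suppose that $\mu_\theta^{(s)}=\sum_\alpha\theta_\alpha\varphi_\alpha$, with signs $\theta_\alpha$ and orthogonal functions $\varphi_\alpha$. If changing one sign changes the record law by squared Hellinger distance at most $1/(4n)$, then $\mathcal R^2\ge c\sum_\alpha\|\varphi_\alpha\|_2^2$.

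The curves $\xi t^s/s!$ with $\mathbb E\xi=\pm cn^{-1/2}$ give $\mathcal R\gtrsim n^{-1/2}$ for every $m$. We may therefore assume that $n$ is large.

Take a compactly supported orthonormal wavelet of class $C^r$ with $r$ vanishing moments (Daubechies, 1992). Let $b$ be its $s$-fold primitive, supported in $[-D,D]$. Put $f_{jl}(t)=b(t/h_j-l)$ for those $l$ with $h_j[l-D,l+D]\subset[0,1]$. For $j$ at least some constant $j_0$, the number of such $l$ is of order $1/h_j$. The functions $f_{jl}^{(s)}$ are orthogonal, with squared norms $h_j^{1-2s}$.

Let $\pi_0$ be an even density that is the square of a smooth function supported in $[-1,1]$. Shifting a vector with independent $\pi_0$ coordinates by $x$ changes its law by squared Hellinger distance at most $C|x|^2$. With independent $\pi_0$ variables $g_a$ and $\xi_l$, and a set of levels $\mathcal J$, put

$$\mu_\theta=\sum_{j\in\mathcal J}\delta_j\sum_l\theta_{jl}f_{jl},\qquad X(t)=\mu_\theta(t)+\gamma\sum_{a=0}^kg_at^a,\qquad\zeta_l=\sigma\xi_l. \tag{7}$$

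Here $\gamma>0$ is fixed so that the polynomial has $C^r$ norm at most $1/2$.

Change one sign $\theta_{jl}$ and condition on the times. Let $d_0\le\dots\le d_k$ be their distances from $lh_j$. The resulting change in the responses can be produced either by shifting the noise vector or by shifting $g$. By Lemma 4 with $u=1$, the conditional squared Hellinger distance is at most

$$C\delta_j^2\,\mathbf 1(d_0\le Dh_j)\min\Big\{\sigma^{-2},\ \prod_{i=1}^k(h_j+d_i)^{-2}\Big\}. \tag{8}$$

To average over the times, split the range of each of the last $k$ distances into $[0,h_j]$ and the intervals $(2^{-i-1},2^{-i}]$, $0\le i<j$. The expectation of (8) is then at most

$$C\delta_j^2h_j\sum_{q=0}^{kj}N_j(q)2^{-q}\min(\sigma^{-2},4^q)\le\frac{C\delta_j^2h_j}{A_j}\sum_{q=0}^{kj}N_j(q)2^{-|q-q_j|}\le\frac{C\delta_j^2}{v_j}.$$

The last step uses $N_j(q)\le CN_j(1+|q-q_j|)^k$, which follows from (5). We may thus take $\delta_j=c(v_j/n)^{1/2}$. Provided that $\|\mu_\theta\|_{C^r}\le1/2$, Assouad's lemma yields

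$$\mathcal R^2\gtrsim n^{-1}\sum_{j\in\mathcal J}v_jh_j^{-2s}.$$

With $\mathcal J=\{J_0\}$, Lemma 3 shows that the proviso holds for small $c$ and that $\mathcal R\gtrsim\eta^{r-s}$.

Finally, let $k=2s+1$. Work in the submodel $\sigma=0$ and take $\mathcal J=\{j_0,\dots,J_0\}$, with $J_0$ computed at $\sigma=0$. Then $v_j=h_j^{2s}$, and $\sum_j\delta_jh_j^{-r}\le Ccn^{-1/2}h_{J_0}^{s-r}\le Cc$, so the proviso holds for small $c$. Since $J_0\asymp\log n$, we obtain $\mathcal R^2\gtrsim n^{-1}\log n$. ∎

**Proof of Proposition 3.** Use (7) with $\sigma=0$, a single level $j\ge j_0$ and $\delta_j=ch_j^r$. Compare the case where all signs are positive with the case where all are negative.

Conditional total variation is bounded by a multiple of the square root of (8). Averaging over the times and summing over the $O(1/h_j)$ sign changes shows that the two record laws are within total variation distance

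$$C\delta_j\int_{[0,1]^k}\prod_i(h_j+x_i)^{-1}\,dx\le C\delta_j\log^k(e/h_j).$$

Choose $h_j^r\asymp\varepsilon/\log^k(e/\varepsilon)$. For small $c$ the distance is at most $\varepsilon$, and the construction of Lemma 1 applies directly to the record laws. The targets are at distance of order $h_j^{r-s}$. ∎

**Proof of Theorem 3.** Let $h=h_J\asymp(mn^{1/(r+1)})^{-1}$.

*Upper bound.* Use (3) with $k=r$. The second term of (6) is at most $C\varepsilon\sum_jh_j^{r-s}\le C\varepsilon$.

At level $j$, let $U_0,\dots,U_r$ count the times falling in the disjoint intervals $[t,t+h_j/8]$, $B_{1,j},\dots,B_{r,j}$. Then $|Z_j|\le Cm^{-r-1}h_j^{-s-1}\prod_aU_a$. Multinomial factorial moments give $\mathbb E\prod_aU_a^2\le\{mh_j+(mh_j)^2\}^{r+1}$. Hence

$$\{\mathbb E(Z_j^2\mid S)\}^{1/2}\le Ch_j^{r-s}+Cm^{-(r+1)/2}h_j^{(r-1-2s)/2}.$$

The sum over $j<J$ is at most $C$ if $r>2s+1$, and at most $C+Cn^{1/2}h^{r-s}$ if $r<2s+1$. If $r=2s+1$, it is at most $C+Cm^{-(r+1)/2}\log n$. Substituting in (6) gives the stated upper bounds.

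*Lower bound.* The terms $\varepsilon$ and $n^{-1/2}$ were obtained above for every $m$, so we may assume that $J\ge j_0$. Let $\chi$ be smooth, equal to one on $[-2,2]$ and supported in $[-3,3]$, and put $\beta_a(x)=x^a\chi(x)$. Take $Q=P$ and

$$X=ch^r\sum_l\theta_lf_{Jl}+\gamma G,$$

$$G(t)=h^r\sum_lg_lf_{Jl}(t)+\sum_{j=0}^J(h/h_j)^{1/4}h_j^r\sum_{l\in\mathbb Z}\sum_{a<r}g_{jla}\,\beta_a(t/h_j-l),$$

with independent $\pi_0$ coefficients. At each level the supports have bounded overlap, and $\sum_{j\le J}(h/h_j)^{1/4}\le C$. So $\|G\|_{C^r}\le C$, and we fix $\gamma$ so that $\|\gamma G\|_{C^r}\le1/2$.

Change the sign of $f=f_{Jl}$ and condition on the times. Let $d_0\le d_1\le\cdots$ be their distances from $z=lh$. We claim that the conditional squared Hellinger distance is at most

$$Cc^2\,\mathbf 1(d_0\le Dh)\prod_{i=1}^r\Big(\frac h{h+d_i}\Big)^{3/2}. \tag{9}$$

If $d_0>Dh$, the responses do not change. If $d_0\le Dh$ and $d_r\le16Dh$, a shift of $g_l$ proves (9).

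In the remaining case, choose $u=h_j\in(d_r/16,d_r/8]$, so that $u>Dh$, and choose $l'$ with $|z-l'u|\le u$. The cutoff $\chi(t/u-l')$ equals one on the support of $f$ and vanishes at all sampling times other than the $r$ nearest. Let $p$ interpolate $f$ at those $r$ times. Then $\chi(t/u-l')p(t)=f(t)$ at every sampling time.

The change in the responses can therefore be produced by shifting $(g_{jl'a})_{a<r}$. By Lemma 4, and since $u\asymp h+d_r$, the length of this shift is at most

$$Cc\,(u/h)^{1/4}(h/u)^r\prod_{i=1}^{r-1}\frac u{h+d_i}\le Cc\prod_{i=1}^r\Big(\frac h{h+d_i}\Big)^{3/4}.$$

This proves (9). Bounding (9) by the corresponding sum over all ordered $(r+1)$-tuples of times shows that its expectation is at most $Cc^2(mh)^{r+1}\le Cc^2/n$. For small $c$ the curves are regular, and Assouad's lemma gives $\mathcal R\gtrsim h^{r-s}$. ∎
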